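# Classification of Nonlinear Relaxation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear relaxation system has two equivalent definitions. Its Hankel operator, which maps past inputs to future outputs, is cyclically monotone; or its state descends an energy towards a minimum. Each has been proposed as the basis of a nonlinear theory, but it has remained open which nonlinear systems satisfy them.

We address both questions with the identity between forward responses and error derivatives that links Equilibrium Propagation to Recurrent Backpropagation. A continuous Hankel operator is cyclically monotone exactly when it comes from a bank of leaky integrators whose readouts are positively homogeneous gradients of convex functions. With one port, these readouts are rectified linear units. No differentiability or state-space model is assumed. Under rank conditions, we also characterize the analytic systems that descend an energy near a fixed point, through reciprocal relations indexed by Lie brackets of the inputs. With one port, the first definition allows no smooth nonlinearity, while the second leaves the nonlinear terms unconstrained.

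## 1 Introduction

Viscoelastic materials, RC circuits and Hopfield networks all relax towards rest by dissipating energy. For linear systems, Willems (1972) showed that this structure can be recognized from inputs and outputs alone, and that these also determine the stored energy. The nonlinear extension of his theory is described as largely open by van der Schaft (2024), who approaches it through gradient dynamics. Chaffey, van Waarde and Sepulchre (2023) proposed another route. They proved that linear relaxation is equivalent to cyclic monotonicity of the Hankel operator, and left nonlinear systems with this property to future research. Related extensions are studied by Sepulchre et al. (2024) and Shali and Sepulchre (2026).

Our tool comes from learning theory. Scellier and Bengio (2017) consider the cost that a network will reach after relaxing freely for a time $t$. They show that the gradient of this projected cost, normally computed by an adjoint system, can be read from the forward response of the network at every $t$. We use identities of this kind to recover a system's structure from its responses.

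Section 2 fixes the setting and recalls the linear theory.

Section 3 presents cyclically monotone Hankel operators. For them the identity holds at finite input amplitude.

Section 4 presents systems that descend an energy. For them it holds at each fixed point, along every Lie bracket of the input directions.

Section 5 contains the main results. Theorem 3 classifies all continuous cyclically monotone Hankel operators. Theorem 4 characterizes energy descent and decides when the energy is unique. Theorem 6 shows that the two classes share only linear systems.

## 2 Input–Output Setting

A causal, time-invariant system receives an input $\beta(t)\in\mathbb R^m$ and emits an output $y(t)\in\mathbb R^m$. We call $m$ the number of *ports*. The past input $u(\tau):=\beta(-\tau)$ belongs to $\mathcal H=L^2([0,\infty);\mathbb R^m)$. If the input is switched off at time $0$, the subsequent output is denoted by $\Gamma(u)$.

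Let $T_t$ be the right shift on $\mathcal H$, padded with zeros. Its adjoint $T_t^*$ is the left shift. Waiting for a time $t$ without input turns the past $u$ into $T_tu$, so time invariance reads
$$\Gamma(T_tu)=T_t^*\,\Gamma(u),\qquad t\ge0. \tag{1}$$
Any map $\Gamma:\mathcal H\to\mathcal H$ satisfying Eq. 1 is called a *Hankel operator*. Since $T_t^*\to0$ strongly, $\Gamma(0)=0$. We write
$$\hat u(\lambda)=\int_0^\infty e^{-\lambda\tau}u(\tau)\,d\tau,\qquad\lambda>0 .$$
This is the state at time $0$ of the leaky integrator $dx/dt=-\lambda x+\beta$.

### 2.1 Example: Linear Relaxation Systems

For a stable finite-dimensional linear system without feedthrough, the following are equivalent (Willems, 1972; Chaffey et al., 2023; see Yafaev, 2015, for one port).

- The impulse response is $\sum_iM_ie^{-\lambda_it}$, with $M_i$ symmetric positive semidefinite and $\lambda_i>0$.
- There is a realization $ds/dt=-Hs+B\beta$, $y=B^Ts$, with $H$ symmetric positive definite.
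- $\Gamma$ is the gradient of a convex function of the past input.

The convex function is $\frac12|s(0)|^2$, and the energy descended by the state is $\frac12s\cdot Hs$.

## 3 Cyclically Monotone Hankel Operators

### 3.1 Projected Storage Function

The operator $\Gamma$ is *cyclically monotone* if
$$\sum_{k=1}^N\langle\Gamma(u_k),u_k-u_{k+1}\rangle\ge0\qquad\text{whenever }u_{N+1}=u_1 .$$
By a theorem of Rockafellar (1966), this holds exactly when there is a convex function $V$ having $\Gamma(u)$ as a subgradient at every $u$. Then
$$\langle\Gamma(u),v\rangle\le V(u+v)-V(u)\le\langle\Gamma(u+v),v\rangle .$$
If $\Gamma$ is continuous, $V$ is therefore $C^1$ with $\nabla V=\Gamma$. We normalize $V(0)=0$ and call $V$ the *storage*.

Regard the past input as a state, $T_t$ as its free flow, and $V$ as a cost. The projected cost of Scellier and Bengio becomes the *projected storage*
$$L(u,t):=V(T_tu).$$

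### 3.2 Process of Error Derivatives

The gradients $\nabla_uL(u,t)$ play the role of the error derivatives of Recurrent Backpropagation. They can be read from the forward evolution at twice the time.

**Theorem 1 (Forward Outputs as Error Derivatives).** *For a continuous cyclically monotone Hankel operator,*
$$\nabla_uL(u,t)=T_{2t}^*\,\Gamma(u)=\Gamma(T_{2t}u).$$
*Hence, with $\partial_v$ denoting the derivative in the direction $v$,*
$$\partial_vL(\cdot,t+t')=\partial_{T_{2t'}v}L(\cdot,t). \tag{2}$$

Indeed, the chain rule gives $\nabla_uL(u,t)=T_t^*\Gamma(T_tu)$, and Eq. 1 applies. Eq. 2 trades elapsed time for a change of direction in input space. It will turn convexity in $u$ into complete monotonicity in $t$.

## 4 Energy Descent

### 4.1 Descent Systems

Consider a system $\Sigma$ that is analytic near $0\in\mathbb R^n$ and starts at rest:
$$\frac{ds}{dt}=f(s)+\sum_{j=1}^m\beta_jg_j(s),\qquad y_j=h_j(s),\qquad s(0)=0,\quad f(0)=0,\quad h(0)=0 .$$
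For a vector field $X$ we write $Xh=X\cdot\nabla h$. The *observables* are the linear combinations of the functions $X_1\cdots X_kh_j$, with $k\ge0$ and $X_i\in\{f,g_1,\dots,g_m\}$. Two systems are *equivalent* if corresponding observables agree at $0$. This amounts to having the same outputs for piecewise constant inputs over short times (Fliess, 1981).

We call $\Sigma$ a *descent system* if there are an analytic symmetric positive definite matrix $G(s)$ and an analytic energy $E$ such that
$$Gf=-\nabla E,\qquad Gg_j=\nabla h_j,\qquad\nabla^2E(0)\succ0 .$$
The state then descends $E^\beta:=E-\beta\cdot h$ in the metric $G$. When $G=I$ we speak of a *descent network*. This is the model of Equilibrium Propagation, with one cost $-h_j$ and one influence parameter $\beta_j$ per port.

### 4.2 Process of Temporal Derivatives

Suppose that $A:=Df(0)$ is invertible. For each small constant $\beta$, the field $f^\beta:=f+\sum_j\beta_jg_j$ has a fixed point $s^\beta$ near $0$, with Jacobian $A^\beta$.

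To each Lie polynomial $P$ in the letters $1,\dots,m$ we attach a field $g_P$ and a function $\varphi_P^\beta$, both linear in $P$, by
$$\varphi_j^\beta=-f^\beta h_j,\qquad g_{[P,Q]}=[g_P,g_Q],\qquad\varphi^\beta_{[P,Q]}=g_P\varphi^\beta_Q-g_Q\varphi^\beta_P .$$
The definition is consistent, because it computes the brackets of the fields $g_j+\varphi_j^\beta\,\partial/\partial s_{n+1}$ on $\mathbb R^{n+1}$. Each $\varphi_P^\beta$ is an observable. We omit $\beta$ when it is $0$.

At the fixed point $s^\beta$, set
$$\widetilde S^P_t:=e^{tA^\beta}g_P(s^\beta),\qquad\overline S{}^P_t:=e^{t(A^\beta)^T}\nabla\varphi^\beta_P(s^\beta).$$
The first is the velocity of the state, per unit of push, a time $t$ after a weak push along $g_P$ is switched on. The second is the gradient of the cost $\varphi^\beta_P$ projected a time $t$ ahead. Their pairing depends only on the total time:
$$R^\beta_{PQ}(t+t'):=\overline S{}^P_t\cdot\widetilde S^Q_{t'} .$$
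The $k$-th derivative of $R_{PQ}^\beta$ at $0$ is the value at $s^\beta$ of the observable $g_Q(f^\beta)^k\varphi^\beta_P$. Thus $R^\beta_{PQ}$ is an input–output quantity. For single letters, it is minus the time derivative of the linearized impulse response.

**Theorem 2 (Reciprocity along Brackets).** *In a descent system, $g_ih_j=g_jh_i$ and $\varphi_P^\beta=g_PE^\beta$. Moreover, with $H^\beta=\nabla^2E^\beta(s^\beta)$,*
$$\overline S{}^P_t=H^\beta\widetilde S^P_t\qquad\text{for all }P\text{ and }t\ge0. \tag{3}$$
*In particular, $R^\beta_{PQ}=R^\beta_{QP}$.*

Appendix B contains the proof. For $G=I$ and a single letter, Eq. 3 is the time derivative of the identity of Scellier and Bengio.

## 5 Forward Responses Reveal Both Kinds of Relaxation

### 5.1 Cyclic Monotonicity Allows Only Homogeneous Readouts

**Theorem 3 (Nonlinear Bernstein Theorem).** *A continuous Hankel operator $\Gamma$ is cyclically monotone if and only if*
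$$\Gamma(u)(t)=\int_{(0,\infty)}e^{-\lambda t}\,\nabla\Phi_\lambda\big(\hat u(\lambda)\big)\,d\mu(\lambda) \tag{4}$$
*for a positive measure $\mu$ and a measurable family of convex functions $\Phi_\lambda:\mathbb R^m\to[0,\infty)$ satisfying $\Phi_\lambda(cx)=c^2\Phi_\lambda(x)$ for $c>0$. It is understood that, for each $u$, the gradient exists for $\mu$-almost every $\lambda$ and the integral converges absolutely for $t>0$. The storage is*
$$V(u)=\int\Phi_\lambda\big(\hat u(\lambda)\big)\,d\mu(\lambda).$$

The proof is in Appendix A. Eq. 4 is the Hankel operator of the system
$$\frac{dx_\lambda}{dt}=-\lambda x_\lambda+\beta,\qquad y=\int\nabla\Phi_\lambda(x_\lambda)\,d\mu(\lambda).$$
Its memory is linear, and different time constants never interact. Quadratic functions $\Phi_\lambda$ give back the linear theory.

With one port, a convex function that is positively homogeneous of degree two is a nonnegative combination of $\max(x,0)^2$ and $\min(x,0)^2$. The complete list is therefore
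$$\Gamma(u)(t)=\int e^{-\lambda t}\max(\hat u(\lambda),0)\,d\mu_+(\lambda)+\int e^{-\lambda t}\min(\hat u(\lambda),0)\,d\mu_-(\lambda).$$
The admissible measures are exactly those for which the linear operators $\Gamma_\pm u=\int e^{-\lambda t}\hat u\,d\mu_\pm$ are bounded on $\mathcal H$. Necessity follows from $|\Gamma_\pm u|\le\pm\Gamma(\pm|u|)$ and continuity at $0$. Sufficiency follows from $|\Gamma(u)-\Gamma(v)|\le(\Gamma_++\Gamma_-)|u-v|$.

### 5.2 Reciprocity along Brackets Yields Energy Descent

Call $\Sigma$ *regular* if the following rank conditions hold.

- **(R1)** $A$ is invertible and the $g_j(0)$ are independent. The vectors $A^kg_P(0)$ span $\mathbb R^n$, and so do the vectors $(A^T)^k\nabla\varphi_P(0)$.
- **(R2)** The fields $g_P$ span a distribution $\mathcal D$ of constant rank $r$ near $0$.
- **(R3)** $\mathcal D(0)$ and the vectors $A^{-1}g_j(0)$ together span a space of dimension $\min(n,r+m)$.

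The spanning conditions in (R1) hold when $A$ is invertible and the linearization is controllable and observable. Given (R1), the other two conditions are automatic if $m=1$, or if the brackets $g_P(0)$ span $\mathbb R^n$.

**Theorem 4 (Energy Descent).** *For a regular system $\Sigma$, the following are equivalent.*

*(a) $\Sigma$ is equivalent to a descent network of some dimension.*

*(b) $\Sigma$ is itself a descent system near $0$.*

*(c) For $s$ and $\beta$ in some neighbourhoods of $0$, and for all $i,j,P,Q$:*

1. *$g_ih_j=g_jh_i$;*
2. *$\varphi_P(s)=0$ whenever $g_P(s)=0$;*
3. *$R^\beta_{PQ}=R^\beta_{QP}$;*
4. *at $\beta=0$, both $R_{PQ}(t+t')$ and $-R'_{PQ}(t+t')$ are positive semidefinite kernels in the variables $(P,t)$ and $(Q,t')$.*

*In that case, the energy in (b) is unique up to a constant if and only if $n\le r+m$.*

Appendix B contains the proof. All four conditions concern observables: by (R1) these include a coordinate system, so $g_P(s)=0$ means that $g_P$ annihilates every observable at $s$.

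The closest earlier results take part of the structure as given. Cortés, van der Schaft and Crouch (2005) characterize gradient systems relative to a prescribed affine connection, without positivity or stability. Brooks and Maas (2022) construct a metric for a prescribed energy, without inputs. Theorem 4 constructs both the energy and the metric.

**Corollary 5 (One Port).** *Let $m=1$, let $A$ be invertible, and let the linearization be controllable and observable. Then $\Sigma$ is a descent system if and only if its linearized impulse response is $\sum_ic_ie^{-\lambda_it}$ with all $c_i,\lambda_i>0$. The energy is then unique up to a constant if and only if $n\le2$.*

With one letter, conditions 1–3 hold trivially, and $R(t)=\sum_ic_i\lambda_ie^{-\lambda_it}$ satisfies condition 4. Conversely, the linearization of a descent system is a linear relaxation system.

With two ports, the brackets impose new constraints at every order. For $k\ge2$, consider
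$$\dot s_1=-2s_1+s_3+\beta_1,\qquad\dot s_2=-s_2+(s_3-s_1)^k+\beta_2,\qquad\dot s_3=s_1-s_3,$$
with $y=(s_1,s_2)$. This system is regular. Every fixed point has $s_3=s_1$, so all its linearizations are the same linear relaxation system. Yet for $P=[1,[1,\dots[1,2]]]$ with $k$ ones, $g_P=0$ and $\varphi_P=\partial_1^k\varphi_2=(-1)^{k+1}k!$. No descent network is equivalent to it.

### 5.3 The Two Definitions Meet Only in Linear Systems

Eq. 4 implies $\Gamma(cu)=c\,\Gamma(u)$ for $c>0$. Such an operator is linear as soon as it is differentiable at $0$. The same conclusion holds locally.

**Theorem 6 (Rigidity).** *Suppose that all eigenvalues of $A$ have negative real part, as in any descent system. If the Hankel operator of $\Sigma$ is cyclically monotone on all sufficiently small inputs in $C_c^\infty((0,\infty);\mathbb R^m)$, measured in the supremum norm, then it coincides there with its linearization.*

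See Appendix C for the proof.

## 6 Conclusion

The two linear definitions of relaxation separate once linearity is dropped. Cyclic monotonicity makes forward outputs equal to error derivatives at every amplitude, which leaves only leaky integrators with homogeneous readouts. A theory based on it cannot include smooth nonlinear elements. Energy descent requires the corresponding identity only at fixed points and admits many more systems. In exchange, the energy need not be determined by inputs and outputs.

Theorem 3 is a complete classification. Theorem 4 is more limited: it is local, concerns analytic systems that are affine in the input, and assumes (R1)–(R3). We have not treated singular cases or global existence of the energy. We also allow nonlinear functions $h_j$, and do not characterize networks whose outputs must be individual neurons.

# Appendix

## A Nonlinear Bernstein Theorem - Proof

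We use the Bernstein–Widder theorem in the following form (Berg et al., 1984, Chapter 4). Let $k$ be bounded and continuous on $[0,\infty)$, with $\sum_{i,j}c_ic_jk(t_i+t_j)\ge0$ for all finite families of real $c_i$ and $t_i\ge0$. Then $k(t)=\int e^{-2\lambda t}d\nu(\lambda)$ for a finite positive measure $\nu$ on $[0,\infty)$. We also use that the Laplace transform determines a finite signed measure.

**Sufficiency.** Assume Eq. 4. If the $u_k$ are bounded with compact support in $(0,\infty)$, Fubini's theorem and the convexity of $\Phi_\lambda$ give
$$\sum_k\langle\Gamma(u_k),u_k-u_{k+1}\rangle=\int\sum_k\nabla\Phi_\lambda(\hat u_k)\cdot(\hat u_k-\hat u_{k+1})\,d\mu\ge0 .$$
Continuity extends the inequality to all of $\mathcal H$.

For necessity, let $\Gamma$ be continuous and cyclically monotone.

**Step 1: a family of convex functions.** We claim that
$$\Lambda(u):=\sum_{i,j}c_ic_jL(u,t_i+t_j)$$
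is convex. Fix $u$ and $v$, and work on the finite-dimensional space spanned by $u$, $v$ and the vectors $v_i=T_{2t_i}v$. Distributional derivatives commute, so two applications of Eq. 2 give
$$\partial_v\partial_vL(\cdot,t_i+t_j)=\partial_{v_i}\partial_vL(\cdot,t_j)=\partial_{v_i}\partial_{v_j}V .$$
Hence $\partial_v^2\Lambda=\partial_w^2V\ge0$, where $w=\sum_ic_iv_i$. The mollifications of $\Lambda$ are therefore convex along every line of direction $v$. They converge locally uniformly, so the same holds for $\Lambda$. This proves the claim.

Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, we also have $\Lambda\ge0$.

**Step 2: a spectral measure for each input.** By Theorem 1,
$$L(u,t)=\int_0^1\langle T_{2t}^*\Gamma(\theta u),u\rangle\,d\theta .$$
This is continuous in $t$ and tends to $0$ by dominated convergence. As $\Lambda\ge0$, there is a finite positive measure $\nu_u$, with no mass at $0$, such that
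$$L(u,t)=\int e^{-2\lambda t}\,d\nu_u(\lambda).$$
Its total mass is $V(u)$.

Let $u_\theta=(1-\theta)u_0+\theta u_1$ with $\theta\in[0,1]$. Because every $\Lambda$ is convex, the Bernstein–Widder theorem also applies to $(1-\theta)L(u_0,t)+\theta L(u_1,t)-L(u_\theta,t)$. Uniqueness of the measure gives
$$\nu_{u_\theta}\le(1-\theta)\nu_{u_0}+\theta\nu_{u_1}. \tag{5}$$

Every point of $\mathcal H$ is the centre of a ball, of radius $3\rho$ say, on which $V$ is bounded by a constant $K$. Take distinct $u,u'$ within $\rho/2$ of the centre. Write $u'=(1-\theta)u+\theta u''$, with $\|u''-u\|=\rho$ and $\theta=\|u'-u\|/\rho$. Eq. 5 gives $\nu_{u'}-\nu_u\le\theta\nu_{u''}$. Exchanging $u$ and $u'$, we find that the total variation of $\nu_{u'}-\nu_u$ is at most $2K\theta$. Thus $u\mapsto\nu_u$ is locally Lipschitz.

Choose a dense sequence $(u_k)$ and set $\mu=\sum_k2^{-k}\nu_{u_k}/(1+V(u_k))$. Every $\nu_u$ then has a density $\Psi(u)\in L^1(\mu)$. The map $\Psi:\mathcal H\to L^1(\mu)$ is locally Lipschitz, and convex for the almost-everywhere order.

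**Step 3: the derivative of $\Psi$.** As $\varepsilon\downarrow0$, the quotients $(\Psi(u+\varepsilon v)-\Psi(u))/\varepsilon$ decrease and stay above $\Psi(u)-\Psi(u-v)$. They converge in $L^1(\mu)$ to a limit $D_uv$. By Theorem 1,
$$\int e^{-2\lambda t}D_uv\,d\mu=\langle\Gamma(u),T_{2t}v\rangle . \tag{6}$$
Uniqueness of Laplace transforms shows that $D_u$ is linear and that $D_uT_\tau v=e^{-\lambda\tau}D_uv$. It is bounded because $\Psi$ is locally Lipschitz.

For a scalar function $\chi\in L^1$ we have $\chi*v=\int\chi(\tau)T_\tau v\,d\tau$, and so $D_u(\chi*v)=\hat\chi\,D_uv$. Let $b_j\in\mathcal H$ be $e^{-\tau}$ times the $j$-th unit vector. If $v\in L^1\cap L^2$ has components $v^j$, then $e^{-\tau}*v=\sum_jv^j*b_j$. Applying $D_u$ yields
$$D_uv=(1+\lambda)\sum_j\hat v^j(\lambda)\,D_ub_j\qquad\mu\text{-a.e.} \tag{7}$$
Truncating $v$ and passing to an almost-everywhere convergent subsequence extends Eq. 7 to all $v\in\mathcal H$.

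**Step 4: the density at $\lambda$ depends only on $\hat u(\lambda)$.** Fix $u$. For rational $(\theta,a)\in\mathbb Q^{1+m}$, choose representatives
$$\psi_\lambda(\theta,a)=\Psi\Big(\theta u+\sum_ja_jb_j\Big)(\lambda).$$
Outside one null set of $\lambda$, these satisfy all convexity inequalities with rational weights. On each rational cube, $\psi_\lambda$ is then nonnegative and bounded by its largest value at a vertex. It is therefore locally Lipschitz and extends to a convex function on $\mathbb R^{1+m}$. Define
$$\Phi_\lambda(x):=\psi_\lambda\big(0,(1+\lambda)x\big).$$
This family is measurable in $\lambda$ and does not depend on $u$.

After removing another null set, Step 3 shows that $\psi_\lambda$ has two-sided partial derivatives at every rational point. Being convex, it is differentiable there. By Eq. 7, its gradient at those points is orthogonal to
$$d_\lambda=\big(1,\,-(1+\lambda)\hat u(\lambda)\big).$$
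These gradients are locally bounded. Taking limits, $\psi_\lambda$ has a subgradient orthogonal to $d_\lambda$ at every point $q$. Thus $\psi_\lambda(q+cd_\lambda)\ge\psi_\lambda(q)$ for all $q$ and all real $c$, so $\psi_\lambda$ is constant along $d_\lambda$. Consequently
$$\psi_\lambda(\theta,a)=\Phi_\lambda\Big(\theta\hat u(\lambda)+\frac a{1+\lambda}\Big).$$

At $(\theta,a)=(1,0)$ this gives $\Psi(u)=\Phi_\lambda(\hat u(\lambda))$, and hence the formula for $V$. It also shows that $\Phi_\lambda$ is differentiable at $\hat u(\lambda)$, with $j$-th partial derivative $(1+\lambda)D_ub_j$. The integral in Eq. 4 therefore converges absolutely for $t>0$. Eq. 6 at $t=0$ and Eq. 7 give
$$\langle\Gamma(u),v\rangle=\int\hat v(\lambda)\cdot\nabla\Phi_\lambda(\hat u(\lambda))\,d\mu .$$
Applying Fubini's theorem with $v$ bounded and compactly supported in $(0,\infty)$ proves Eq. 4.

**Step 5: homogeneity.** The relation $L(T_\tau u,t)=L(u,t+\tau)$ gives $\Psi(T_\tau u)=e^{-2\lambda\tau}\Psi(u)$. By Step 4,
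$$\Phi_\lambda\big(e^{-\lambda\tau}\hat u(\lambda)\big)=e^{-2\lambda\tau}\Phi_\lambda\big(\hat u(\lambda)\big)\qquad\mu\text{-a.e.}$$
Use this for all rational $\tau\ge0$ and all rational combinations $u$ of the $b_j$. Since $\Phi_\lambda$ is continuous and $\lambda>0$, almost every $\lambda$ satisfies $\Phi_\lambda(cx)=c^2\Phi_\lambda(x)$ for all $x$ and all $c\in(0,1]$, hence for all $c>0$. Set $\Phi_\lambda=0$ on the exceptional set. ∎

## B Energy Descent - Proof

**Proof of Theorem 2.** The expression $g_ih_j=\nabla h_j\cdot G^{-1}\nabla h_i$ is symmetric. Likewise,
$$g_jE^\beta=\nabla E^\beta\cdot G^{-1}\nabla h_j=-f^\beta h_j=\varphi_j^\beta,$$
and induction on brackets gives $g_PE^\beta=\varphi_P^\beta$. Differentiating at the critical point $s^\beta$ yields $\nabla\varphi_P^\beta=H^\beta g_P$. Since $A^\beta=-G^{-1}H^\beta$, we have $(A^\beta)^TH^\beta=H^\beta A^\beta$. Both sides of Eq. 3 thus solve $\dot x=(A^\beta)^Tx$ with the same initial value. ∎

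We now prove Theorem 4.

### B.1 (b) implies (a)

By the Janet–Cartan theorem (Cartan, 1927), an analytic Riemannian metric is locally induced by an analytic embedding in a Euclidean space. Identify the state space with its image, and let $\rho$ be the nearest-point projection onto it. Put
$$E'(x)=E(\rho(x))+\tfrac12|x-\rho(x)|^2,\qquad h'=h\circ\rho .$$
On the image, the Euclidean gradients of these functions are tangent and equal the $G$-gradients of $E$ and $h$. The Hessian of $E'$ at $0$ is $\nabla^2E(0)$ on the tangent space and the identity on the normal space. So $(E',h')$ is a descent network equivalent to $\Sigma$.

### B.2 (a) implies (b)

This part combines the usual argument for uniqueness of minimal realizations (Sussmann, 1977) with the standard coarse-graining of a gradient flow by minimizing over fibres.

Let $\Sigma'$ be a descent network equivalent to $\Sigma$. By Nagano (1966), there is an analytic submanifold through $0$ to which its fields are tangent, and whose tangent space at $0$ is spanned by these fields and their iterated brackets. Restrict $\Sigma'$ to it. With the induced metric $G'$, it remains a descent system.

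Choose such brackets $Y_1',\dots,Y_d'$ forming a basis at $0$, and let $Y_i$ be the corresponding brackets of $\Sigma$. Set
$$\kappa'(t)=e^{t_1Y_1'}\cdots e^{t_dY_d'}(0),\qquad\kappa(t)=e^{t_1Y_1}\cdots e^{t_dY_d}(0),\qquad\pi=\kappa\circ(\kappa')^{-1}.$$
For corresponding observables $o$ and $o'$, equivalence implies that $o\circ\kappa$ and $o'\circ\kappa'$ have the same Taylor series. Hence $o'=o\circ\pi$.

Since $\nabla(f^k\varphi_P)(0)=(A^T)^k\nabla\varphi_P(0)$, condition (R1) provides observables $O$ that form a chart of $\Sigma$. For corresponding fields $X,X'$ of the two systems, $X'(O\circ\pi)=(XO)\circ\pi$, so $D\pi\,X'=X\circ\pi$. By (R1), the brackets $\mathrm{ad}_f^kg_P(0)=(-A)^kg_P(0)$ span $\mathbb R^n$. Therefore $\pi$ is a submersion.

As $\nabla^2E'(0)\succ0$, the implicit function theorem gives an analytic map $\sigma$ such that $\sigma(s)$ minimizes $E'$ on $\pi^{-1}(s)$ near $0$. Let $E=E'\circ\sigma$. Its Hessian at $0$ is positive definite. At $\sigma(s)$, the gradient $\nabla E'$ annihilates $\ker D\pi$, so $\nabla E'=D\pi^T\nabla E$. Also $\nabla h_j'=D\pi^T\nabla h_j$. The positive definite matrix
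$$G(s)^{-1}:=\big(D\pi\,G'^{-1}D\pi^T\big)(\sigma(s))$$
then satisfies $f=-G^{-1}\nabla E$ and $g_j=G^{-1}\nabla h_j$.

### B.3 (b) implies (c)

Conditions 1–3 follow from Theorem 2. By Eq. 3, the kernels in condition 4 are $\widetilde S_t^P\cdot H\widetilde S_{t'}^Q$ and $\widetilde S_t^P\cdot HG^{-1}H\widetilde S_{t'}^Q$. Both are positive semidefinite.

### B.4 (c) implies (b)

The distribution $\mathcal D$ is involutive and has constant rank. Choose analytic coordinates $s=(\xi,\eta)\in\mathbb R^r\times\mathbb R^{n-r}$ in which it is spanned by the $\xi$ directions.

**Step 1: the Hessian.** We use Eq. 3 as a definition, extending Willems' construction for linear systems. At $s^\beta$, let $\mathcal C$ be the span of all pairs $(\widetilde S^P_t,\overline S{}^P_t)$. It is invariant under $(a,b)\mapsto(A^\beta a,(A^\beta)^Tb)$. Condition 3 says that
$$b\cdot a'=b'\cdot a\qquad\text{for all }(a,b),(a',b')\in\mathcal C .$$
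By (R1), the first components fill $\mathbb R^n$ for small $\beta$. Hence $a=0$ forces $b=0$, and $\mathcal C$ is the graph of a symmetric matrix $H^\beta$. It satisfies
$$H^\beta g_P(s^\beta)=\nabla\varphi_P^\beta(s^\beta),\qquad H^\beta A^\beta=(A^\beta)^TH^\beta . \tag{8}$$
It is analytic in $\beta$, since it is determined on a basis of vectors $(A^\beta)^kg_P(s^\beta)$.

At $\beta=0$, the matrices $H$ and $-HA$ are invertible by (R1) and positive semidefinite by condition 4. Both are therefore positive definite.

**Step 2: a first energy.** By condition 2, the rule $\omega(g_P)=\varphi_P$ defines an analytic one-form along the leaves of $\mathcal D$. It is closed on each leaf, because
$$d\omega(g_P,g_Q)=g_P\varphi_Q-g_Q\varphi_P-\varphi_{[P,Q]}=0 .$$
Integrating in $\xi$ gives an analytic function $E_1$ with $g_jE_1=\varphi_j$. Put $E_1^\beta=E_1-\beta\cdot h$. Condition 1 gives $g_jE_1^\beta=\varphi_j^\beta$, and hence
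$$g_PE_1^\beta=\varphi_P^\beta\qquad\text{for all }P. \tag{9}$$

**Step 3: correcting the energy along the fixed points.** Define
$$p^\beta=-\nabla E_1^\beta(s^\beta),\qquad M^\beta=H^\beta-\nabla^2E_1^\beta(s^\beta).$$
We have $\varphi_j^\beta(s^\beta)=0$, and
$$\varphi^\beta_{[P,Q]}(s^\beta)=R^\beta_{QP}(0)-R^\beta_{PQ}(0)=0 .$$
By Eq. 9, $p^\beta$ has no $\xi$ component.

Now differentiate Eq. 9 at $s^\beta$. The term $Dg_P^T\nabla E_1^\beta$ vanishes, because $g_P$ has only $\xi$ components. Comparison with Eq. 8 gives $M^\beta g_P(s^\beta)=0$. We may therefore regard $p^\beta$ as a vector, and $M^\beta$ as a symmetric matrix, in the variable $\eta$.

Next, $\partial_{\beta_j}s^\beta=-(A^\beta)^{-1}g_j$ and $\nabla\varphi_j^\beta=-(A^\beta)^T\nabla h_j$ at $s^\beta$. Eq. 8 gives $H^\beta\partial_{\beta_j}s^\beta=\nabla h_j$, whence
$$\partial_{\beta_j}p^\beta=\nabla h_j-\nabla^2E_1^\beta\,\partial_{\beta_j}s^\beta=M^\beta\,\partial_{\beta_j}\eta^\beta, \tag{10}$$
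where $\eta^\beta$ is the $\eta$ component of $s^\beta$. Since $M^\beta$ is symmetric, the form $p^\beta\cdot d\eta^\beta$ is closed. Write it as $dw(\beta)$.

We seek an analytic function $W(\eta)$ with
$$\nabla W(\eta^\beta)=p^\beta,\qquad\nabla^2W(\eta^\beta)=M^\beta . \tag{11}$$
By (R3), the map $\beta\mapsto\eta^\beta$ has rank $\min(n-r,m)$, so there are two cases.

*It is a submersion.* Then $w$ is constant on its fibres, so $w(\beta)=W(\eta^\beta)$ for some analytic $W$. Differentiating twice and using Eq. 10 gives Eq. 11.

*It is an immersion.* Choose an analytic left inverse $\ell$, and set
$$q(\beta,\eta)=w(\beta)+p^\beta\cdot(\eta-\eta^\beta)+\tfrac12(\eta-\eta^\beta)\cdot M^\beta(\eta-\eta^\beta),\qquad W(\eta)=q(\ell(\eta),\eta).$$
Eq. 10 and the definition of $w$ give $\partial_\beta q=O(|\eta-\eta^\beta|^2)$. As $\ell(\eta)-\beta=O(|\eta-\eta^\beta|)$, we obtain $W(\eta)=q(\beta,\eta)+O(|\eta-\eta^\beta|^3)$. This gives Eq. 11.

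In both cases, $E:=E_1+W$ satisfies
$$g_jE=-fh_j,\qquad\nabla E^\beta(s^\beta)=0,\qquad\nabla^2E^\beta(s^\beta)=H^\beta . \tag{12}$$

**Step 4: the metric.** This step applies to any analytic $E$ satisfying Eq. 12. Complete the $g_j$ to a frame by constant vectors $e_1,\dots,e_{n-m}$, and write
$$f=-\sum_jU_jg_j+\sum_az_ae_a .$$
Since $A$ is invertible, $(U,z)$ is a coordinate system near $0$. The set $\{z=0\}$ consists of the fixed points $s^\beta$, and $U(s^\beta)=\beta$. Put
$$X=f+\sum_jU_jg_j=\sum_az_ae_a,\qquad\alpha=\nabla E-\sum_jU_j\nabla h_j .$$
By Eq. 12, $\alpha$ vanishes on $\{z=0\}$, so $\alpha=\sum_bz_b\alpha_b$ with analytic $\alpha_b$.

At $s^\beta$ we compute $DX^TD\alpha$ in two ways. The expansions in $z$ give $\sum_{a,b}(e_a\cdot\alpha_b)\nabla z_a\nabla z_b^T$. The definitions of $X$ and $\alpha$, with $H^\beta g_j=-(A^\beta)^T\nabla h_j$, give
$$(A^\beta)^TH^\beta+\sum_j\Big(H^\beta g_j\nabla U_j^T+\nabla U_j(H^\beta g_j)^T\Big)-\sum_{i,j}(g_ih_j)\nabla U_i\nabla U_j^T .$$
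This matrix is symmetric. Hence so is $N^0_{ab}(U):=(e_a\cdot\alpha_b)|_{z=0}$.

By Taylor's formula,
$$e_a\cdot\alpha=\sum_bN^0_{ab}z_b+\sum_{b,c}Y_{abc}z_bz_c,$$
with analytic $Y_{abc}=Y_{acb}$. Use the three-index symmetrization that also appears in Brooks and Maas (2022, Lemma 4.1):
$$N_{ab}=N^0_{ab}+\sum_c(Y_{abc}+Y_{bac}-Y_{cab})z_c .$$
Then $N$ is symmetric and $\sum_bN_{ab}z_b=e_a\cdot\alpha$.

Define a symmetric bilinear form in the frame by
$$G(g_j,\cdot)=\nabla h_j,\qquad G(e_a,e_b)=-N_{ab}.$$
Condition 1 makes this consistent. We have $G(X,e_a)=-e_a\cdot\alpha$. By Eq. 12 and condition 1, also $G(X,g_j)=Xh_j=-g_j\cdot\alpha$. Thus $GX=-\alpha$, which is equivalent to $Gf=-\nabla E$.

Differentiating at $0$ gives $G(0)A=-H$. By Step 1,
$$G(0)=A^{-T}(-HA)A^{-1}\succ0,\qquad\nabla^2E(0)=H\succ0 .$$
So $\Sigma$ is a descent system near $0$.

### B.5 Uniqueness of the energy

By Theorem 2 and Step 1, every admissible energy satisfies Eq. 12. By Step 4, every solution of Eq. 12 is admissible. The differences between solutions are exactly the functions $W(\eta)$ whose first and second derivatives vanish at all $\eta^\beta$.

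If $n\le r+m$, these points fill a neighbourhood of $0$, so $W$ is constant. Otherwise they lie in an analytic hypersurface, and the cube of its defining function is a nonconstant choice of $W$. ∎

## C Rigidity - Proof

For small inputs the state stays in the basin of $0$. The map $\Gamma$ is then smooth on inputs supported in any fixed interval, and both $\Gamma(u)(t)$ and $(D\Gamma(u)v)(t)$ decay exponentially.

The set of small inputs is convex and invariant under $T_t$. By Rockafellar's theorem, $\Gamma$ is a gradient on each of its finite-dimensional slices, and the computation in Theorem 1 applies. The Hessian of $L(\cdot,\tau/2)$ is the form $(v,w)\mapsto\langle D\Gamma(u)v,T_\tau w\rangle$, which is therefore symmetric. Using this symmetry at $\tau$ and at $0$,
$$\langle D\Gamma(u)v,T_\tau w\rangle=\langle D\Gamma(u)w,T_\tau v\rangle=\langle D\Gamma(u)T_\tau v,w\rangle .$$
In particular, $D\Gamma(u)T_\tau u=T_\tau^*D\Gamma(u)u$. Differentiate this identity and Eq. 1 at $\tau=0$:
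$$\frac d{dt}\big(D\Gamma(u)u\big)=-D\Gamma(u)u'=\frac d{dt}\Gamma(u).$$
Both functions vanish at infinity, so $D\Gamma(u)u=\Gamma(u)$. Hence $\Gamma(cu)/c$ is constant for $c\in(0,1]$. Letting $c\to0$ gives $\Gamma(u)=D\Gamma(0)u$. ∎
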